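# Latent Thoughts Need No Clock: On Simulating Chain-of-Thought with Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Saunshi et al. (2025) proved that a looped transformer can reproduce $m$ steps of chain-of-thought (CoT) reasoning in $m$ loops. Their proof maintains a binary loop counter, uses it to freeze finished positions with a mask, and then compiles the masked model into an ordinary one. We give a shorter, self-contained proof that has none of these steps. Every loop recomputes all thoughts from their predecessors, as in Jacobi decoding, and a correct prefix reproduces itself while growing by one token. The construction adds two layers, adds no heads, and is exact in the original finite-precision arithmetic. With a third layer, the overhead in width becomes independent of the sequence length.

## 1 Introduction

A transformer can spend more computation on a problem by generating intermediate tokens, or by applying the same block of layers several times. The headline theorem of Saunshi et al. (2025), their Theorem 5.4 (formally, Theorem B.5), says that the second mechanism can simulate the first. Given an $L$-layer transformer, a slightly wider block of $L+O(1)$ layers, looped $m$ times over the prompt and $m$ dummy tokens, returns the $m$-th CoT token.

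Their proof follows the schedule of CoT: once a thought is written, it is protected from later updates. A weight-tied model can do this only if it knows which positions are finished, and much of the proof goes into supplying that knowledge. Our starting point is that the protection is unnecessary.

> *Claim 1: A looped model can simulate CoT without knowing which loop it is in.*

Let each dummy position hold a guess, and in every round replace each guess by the model's prediction from the tokens to its left. If the first $t$ guesses are correct, then the first $t+1$ are correct one round later. This is the known convergence argument for Jacobi decoding (Song et al., 2021; Santilli et al., 2023). What remains is to fit a round inside a transformer block.

> *Claim 2: One round of Jacobi decoding costs two additional layers.*

The first layer embeds the current guesses. The last layer fetches the logits of the previous position and compares them. The original layers run unchanged in between.

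Our contributions are as follows.

- We prove the simulation theorem with $L+2$ layers and explicit widths (Theorem 2.1). The proof uses no external lemma.
- The conclusion is somewhat stronger than the original. The entire output distribution is reproduced, and it stays correct if the model is looped more than $m$ times.
- As a separate addition, we remove the logarithmic overhead in width (Theorem 2.2).

## 2 Theoretical analysis for looped models

### 2.1 Preliminaries and notations

We use the model of Saunshi et al. (2025): causal softmax attention, ReLU feed-forward layers, residual connections, and fixed-point arithmetic of precision $s\ge1$ with rounding after every operation. Appendix A.1 gives the details.

A transformer $\theta$ has vocabulary $\mathcal V=\{1,\dots,K\}$, maximum length $n_{\max}$, embedding size $d$, MLP width $d_{\mathsf{FF}}$, and $H\ge1$ heads of dimension $d_{\mathsf{ATTN}}$. It embeds token $w_i$ as $\mathsf{TE}(w_i)+\mathsf{PE}(i)$ and applies a block of $L$ layers. It then multiplies the state at the last position by a matrix $U$ to obtain the logits $\ell(w)$, and outputs $p_\theta(w)=\mathrm{softmax}(\ell(w))$.

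The next token $\mathsf{TF}_\theta(w)$ is the first maximizer of $\ell(w)$. Rounded softmax is order preserving, so this is $\arg\max p_\theta(w)$ whenever the latter is unique.

**Definition 2.1 (CoT).** For a prompt $\boldsymbol v=(v_1,\dots,v_n)$, set $v_i=\mathsf{TF}_\theta(v_1,\dots,v_{i-1})$ for $i>n$. The output after $m$ steps is $\mathsf{TF}^m_\theta(\boldsymbol v)=v_{n+m}$.

**Definition 2.2 (Looped transformer).** The maps $p_{\theta,T}$ and $\mathsf{TF}_{\theta,T}$ are obtained by applying the block $T$ times between the embedding and output layers.

### 2.2 Looped models can simulate CoT without a counter

**Theorem 2.1.** Let $\theta$ be any $L$-layer transformer, let $2\le N\le n_{\max}$, and put $k=\lceil\log_2N\rceil$. There is a looped transformer $\theta'$ on $\mathcal V\cup\{\#\}$, of the same precision, with

- $L+2$ layers and embedding size $2d+2K+4k+1$,
- $H$ heads of dimension $\max(d_{\mathsf{ATTN}},K,2k)$,
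- MLP width at most $\max(d_{\mathsf{FF}},\,2d+5K^2)$,

such that for all $n,m\ge1$ with $n+m\le N$, all $\boldsymbol v\in\mathcal V^n$ and all $T\ge m$,

$$p_{\theta',T}(\boldsymbol v,\#^m)=p_\theta(v_1,\dots,v_{n+m-1})\qquad\text{and}\qquad \mathsf{TF}_{\theta',T}(\boldsymbol v,\#^m)=\mathsf{TF}^m_\theta(\boldsymbol v).$$

In the first identity, $\#$ receives probability zero.

Taking $N=n+m$ and $T=m$ gives Theorem 5.4 of Saunshi et al., with $O(\log(n+m))$ extra dimensions. Taking $N=n_{\max}$ gives a single model for all admissible $n$ and $m$, as in their Theorem B.5.

As in their proof, $d$ and $K$ count as constants: their decoder has width $K^2$, and their masking gate needs a second copy of the $d$-dimensional state. Remark A.3 shows how to make our additional embedding size independent of $d$.

The proof is in Appendix A.2. Each loop has four steps.

- **(Embed)** An MLP writes the embeddings of the prompt and the current guesses into an empty workspace.
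- **(Run)** The $L$ original layers act on the workspace.
- **(Shift)** A head with value matrix $U$ hands each position the logits of its predecessor.
- **(Compare)** An MLP marks the largest logit as the new guess and empties the workspace.

### 2.3 The overhead need not grow with the length

Theorem B.5 of Saunshi et al. speaks of a constant number of extra dimensions, although the number used in its proof is logarithmic in the length. The statement also holds under the stricter reading.

**Theorem 2.2.** The conclusion of Theorem 2.1 holds with $L+3$ layers, embedding size $2d+7K+22$, $H$ heads of dimension $\max(d_{\mathsf{ATTN}},5K)$, and MLP width at most $\max(d_{\mathsf{FF}},\,2d+20K^2)$. None of these depends on $N$.

Only the Shift step changes (Appendix A.3).

## 3 Related work

The closest work is Saunshi et al. (2025). We retain its dummy tokens, its shift by one position, and its computation of argmax by pairwise ReLU comparisons. That paper also observes that errors at unfinished positions are eventually overwritten. Our simplification comes from overwriting the finished positions too. The table shows what this does to their proof.

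| Ingredient of the original proof | In this proof |
|---|---|
| Masked blocks, masked looped models, and the reduction to unmasked models | Not needed |
| Loop counter and binary incrementer (Lemma B.10) | Not needed |
| Comparator for binary integers (Lemma B.11) | Not needed |
| Simulation of Boolean gates (Lemma B.3) | Not needed |
| Gate between old and new states (Lemma B.8) | Not needed |
| Multilayer argmax and decoding networks (Lemmas B.6, B.7) | Formulas (3) and (4) |
| Shifting layer (Lemma B.9) | One head, which also computes the logits |

The iteration itself is not ours. Lemma A.1 is a special case of Proposition 1 of Song et al. (2021), and Santilli et al. (2023) used it for greedy decoding. Wu et al. (2025) applied the same principle to continuous thoughts. In those works a procedure outside the network performs the iteration, whereas here the block must perform it in rounded arithmetic.

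Keeping the input available in every loop is the recall, or input injection, of Bansal et al. (2022) and Yang et al. (2024). The arithmetic comes from Li et al. (2024). Our addressing head is a variant of their Lemma E.3, and Appendix A.3 builds on their observations about saturating exponentials and sums.

Other comparisons of looping and CoT address different questions. Xu and Sato (2025) and Svete and Sabharwal (2025) study the classes of problems that these models solve. Zhou and Lu (2026) avoid dummy tokens, but simulate Turing machines rather than a given transformer.

## 4 Conclusions, limitations and future work

Causality already keeps finished thoughts in place, so a looped model can simulate CoT by doing the same thing in every round. Like the original theorem, ours concerns greedy decoding without layer normalization, and its widths depend on the vocabulary. Theorem 2.2 relies on overflow and on left-to-right summation, so it is specific to this arithmetic. We do not revisit the independent results of Saunshi et al. on group composition and on non-looped models (their Theorems 5.1 and 5.2). It would be interesting to reduce the additional embedding size from linear to logarithmic in $K$.

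## A Theoretical results

### A.1 Detailed notations

**Layers.** A layer first adds the outputs of its heads to the state $h_i$ at each position $i$. A head outputs

$$W_O^\top\sum_{j\le i}\alpha_{ij}W_Vh_j,\qquad (\alpha_{ij})_{j\le i}=\mathrm{softmax}\big((\langle W_Qh_i,W_Kh_j\rangle)_{j\le i}\big).$$

The layer then adds $W_2\,\mathrm{relu}(W_1h_i+b_1)+b_2$ to the updated state. Either half can be skipped by setting its weights to zero.

**Arithmetic.** Let $\varepsilon=2^{-s}$ and $B=2^s-\varepsilon$. All numbers lie in $\mathbb F=\varepsilon\mathbb Z\cap[-B,B]$. Each operation, including the exponentials, sums and divisions in softmax, is rounded to the nearest element of $\mathbb F$, with ties toward zero. Sums run from left to right, and biases are added last.

As in Saunshi et al., $p_\theta$ is defined on every token string of length at most $n_{\max}$, so no softmax denominator vanishes on such a string. We run the original layers only on such strings.

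We use three immediate facts.

- **(F1)** Adding $0$ and multiplying by $0$ or $\pm1$ are exact. Thus padding weights with zeros changes no computation. Since $y=\mathrm{relu}(y)-\mathrm{relu}(-y)$, two hidden units can copy a coordinate, or erase it by adding its negative.
- **(F2)** A rounded difference of two elements of $\mathbb F$ has the same sign as the exact difference. A rounded sum of nonnegative elements is the exact sum capped at $B$, and symmetrically for nonpositive elements.
- **(F3)** $e^{-B}$ rounds to $0$. Indeed, $B\ge\frac34 2^s\ge\frac34(s+1)>(s+1)\ln2$, so $e^{-B}<\varepsilon/2$.

### A.2 Proof of Theorem 2.1

Fix $\boldsymbol v$ and $m$. Call $w\in\mathcal V^{n+m}$ a *draft* if it begins with $\boldsymbol v$. Define a new draft $J(w)$ by

$$J(w)_i=\mathsf{TF}_\theta(w_{<i})\qquad(n<i\le n+m).$$

**Lemma A.1 (The correct prefix grows).** For every draft $w$ and $t\ge0$, we have $J^t(w)_i=v_i$ for all $i\le n+\min(t,m)$.

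*Proof.* This is clear for $t=0$ and for $i\le n$. If it holds for $t$, then for $n<i\le n+\min(t+1,m)$ we get $J^{t+1}(w)_i=\mathsf{TF}_\theta(v_1,\dots,v_{i-1})=v_i$. ∎

**Addresses.** For $i\le N$, let $\beta_i\in\{0,1\}^{2k}$ consist of the $k$ binary digits of $i-1$ followed by their complements. Put $\kappa_i=-B(\mathbf 1-\beta_i)$. Every term of $\langle\beta_i,\kappa_j\rangle$ is $0$ or $-B$, and a term $-B$ occurs exactly when $i\ne j$. By (F2),

$$\langle\beta_i,\kappa_j\rangle=\begin{cases}0&i=j,\\-B&i\ne j.\end{cases}\tag{1}$$

**The state.** The state of $\theta'$ at position $i$ consists of the following registers.

| Register | Size | Initially, on the prompt | Initially, on $\#$ |
|---|---|---|---|
| Workspace $x_i$ | $d$ | $0$ | $0$ |
| Logits $z_i$ | $K$ | $0$ | $0$ |
| Guess $c_i$ | $K$ | $0$ | $(0,1,\dots,1)$ |
| Input $r_i$ | $d$ | $\mathsf{TE}(v_i)+\mathsf{PE}(i)$ | $\mathsf{PE}(i)$ |
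| Dummy flag $\delta_i$ | $1$ | $0$ | $1$ |
| Query and key | $4k$ | $\beta_{\max(i-1,1)},\ \kappa_i$ | the same |

The initial state is a token embedding plus a position embedding, neither of which depends on $n$ or $m$. The last three rows are never modified.

A guess is stored as the location of the only zero of $c_i$. Precisely, the state *encodes* a draft $w$ if $x_i=0$ and $c_i\ge0$ at every position, and

$$c_i(w_i)=0,\qquad c_i(a)\ge2\varepsilon\ \text{ for } a\ne w_i\qquad(i>n).\tag{2}$$

The initial state encodes $w^0=(\boldsymbol v,1,\dots,1)$.

**Lemma A.2 (One loop is one Jacobi round).** There is a block of $L+2$ layers, depending only on $\theta$ and $N$, that maps any state encoding $w$ to a state encoding $J(w)$. In the new state, $z_i=\ell(w_{<i})$ for all $i\ge2$.

*Proof.* **Step 1 (Embed).** The first layer skips attention. Its MLP erases $z_i$ and $c_i$, and adds to the empty workspace

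$$r_i+\sum_{a=1}^K\mathrm{relu}\big(\delta_i-2^{s-1}c_i(a)\big)\,\mathsf{TE}(a).\tag{3}$$

On the prompt, all $K$ displayed units vanish because $\delta_i=0$ and $c_i\ge0$. At a dummy position, (2) and $2^{s-1}\cdot2\varepsilon=1$ show that unit $w_i$ equals $1$ and the others vanish. Each coordinate of (3) therefore has at most two nonzero terms. In both cases $x_i=\mathsf{TE}(w_i)+\mathsf{PE}(i)$, rounded as in $\theta$.

**Step 2 (Run).** The next $L$ layers are those of $\theta$, padded with zeros so that they read and write only $x$. By (F1), they perform exactly the computation of $\theta$ on $w$. By causality, $Ux_j=\ell(w_{\le j})$ afterwards, for every $j$.

**Step 3 (Shift).** The last layer has one nonzero head. It uses the stored queries and keys, has values $Ux_j$, and writes into the empty register $z$. By (1) and (F3), position $i$ gives weight $1$ to position $\max(i-1,1)$ and weight $0$ to the others. Hence $z_i=\ell(w_{<i})$ for $i\ge2$.

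**Step 4 (Compare).** The MLP of the last layer erases $x_i$ and writes into the empty register $c_i$

$$c_i(a)=\sum_{b\ne a}2\,\mathrm{relu}\big(z_i(b)-z_i(a)+\varepsilon\,\mathbf 1[b<a]\big).\tag{4}$$

The factor $2$ is implemented by listing each unit twice. By (F2), the unit for $(a,b)$ is positive exactly when $z_i(b)>z_i(a)$, or when $z_i(b)=z_i(a)$ and $b<a$. A positive unit is at least $\varepsilon$. So $c_i(a)=0$ if $a$ is the first maximizer of $z_i$, and $c_i(a)\ge2\varepsilon$ otherwise. For $i>n$, that maximizer is $\mathsf{TF}_\theta(w_{<i})=J(w)_i$. The state now encodes $J(w)$. ∎

*Proof of Theorem 2.1.* By Lemma A.2, the state after $T-1$ loops encodes $J^{T-1}(w^0)$. Since $T-1\ge m-1$, Lemma A.1 shows that this draft begins with $v_1,\dots,v_{n+m-1}$. After the last loop, therefore,

$$z_{n+m}=\ell(v_1,\dots,v_{n+m-1}).$$

Let the output layer read the logits of $\mathcal V$ from $z$. Order $\#$ last and give it the logit $-B\delta_{n+m}=-B$, whose exponential rounds to zero by (F3). Both identities follow.

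The embedding size is the total size of the registers. Step 1 uses $2d+5K$ hidden units and Step 4 uses $2d+2K(K-1)$. The head in Step 3 has dimension $\max(K,2k)$. ∎

**Remark A.3 (No second copy of the embedding).** Theorem 5.4 of Saunshi et al. does not restrict the MLP width, and this freedom can replace the $d$ coordinates of $r$. Let $r_i\in\{0,1\}^K$ instead be the indicator of $v_i$ on the prompt and zero on $\#$. In (3), replace the term $r_i$ by

$$\sum_{a=1}^K\mathrm{relu}(r_i(a))\,\mathsf{TE}(a)+\sum_{j=1}^N\mathrm{relu}\big(\langle\beta_j,\kappa_i\rangle+1\big)\,\mathsf{PE}(j).$$

By (1), the second sum has the single term $\mathsf{PE}(i)$, so Step 1 gives the same result. The embedding size becomes $d+3K+4k+1$, at the cost of at most $N+K$ more hidden units.

### A.3 Proof of Theorem 2.2

We drop the stored queries and keys and implement Step 3 differently. Only positions $i\ge2$ matter, since position $1$ belongs to the prompt.

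**Overflow resets a sum.** For every $y\in\mathbb F$, the rounded sum $y+B+B$ equals $B$. Thus appending the three terms $(B,B,0)$, $(-B,-B,0)$ or $(B,B,-B)$ to a sum changes its value to $B$, $-B$ or $0$ respectively. Appending $(0,0,0)$ preserves it.

**A head computes running sums.** Use one constant coordinate to make every attention score equal to $B$. All exponentials and all denominators then round to $B$, so every weight is $1$. The head returns the left-to-right sum of its values over $j\le i$.

**Five running sums give a shift.** Give this head five groups of $K$ value coordinates, indexed by $\lambda\in\mathbb Z_5$. The value of position $j$ in group $\lambda$ is as follows, with scalars repeated in all $K$ coordinates.

| $j-\lambda \bmod 5$ | $2$ | $3$ | $4$ | $0$ | $1$ |
|---|---|---|---|---|---|
| Value | $B$ | $B$ | $-B$ (but $0$ if $j=1$) | $Ux_j$ | $0$ |

The value matrix produces this by computing $Ux_j$ and appending the appropriate triple. The five triples occupy $15$ coordinates of the position embedding, placed after $x$. The head writes its sums into new, initially empty registers $y_i^\lambda$.

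Consider position $i$ and the group $\lambda\equiv i-1$. If $i\ge5$, the last five summands are $B,B,-B,Ux_{i-1},0$, so $y_i^\lambda=Ux_{i-1}$. For $i=4,3,2$, the summands before $Ux_{i-1}$ are $(B,-B)$, $(0)$ and none, respectively, so the same equality holds.

Store the five bits $g_i^\lambda=\mathbf 1[\lambda\not\equiv i-1]$ in the position embedding. The MLP of this layer erases all $y_i^\lambda$ and writes

$$z_i=\sum_{\lambda\in\mathbb Z_5}\Big(\mathrm{relu}(y_i^\lambda-Bg_i^\lambda)-\mathrm{relu}(-y_i^\lambda-Bg_i^\lambda)\Big).$$

The terms with $g_i^\lambda=1$ vanish, so $z_i=Ux_{i-1}=\ell(w_{<i})$ for $i\ge2$. This is the conclusion of Step 3. Step 4 moves to one further layer, and the rest of the proof is unchanged.

The $4k$ address coordinates have been replaced by $5K+21$ coordinates, giving embedding size $2d+7K+22$. The new head has dimension $5K$, and the new MLP has $20K$ hidden units. ∎
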